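# The Depth Cost of Hilberg's Law in Random Splitting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Random composition trees describe a text by dividing it recursively into chunks. A recent analysis found that their entropy is extensive but does not follow Hilberg's law, $H(n)=hn+(a+o(1))n^\alpha$ with $h,a>0$ and $0<\alpha<1$. We determine how far this can be repaired by changing the splitting rule, as long as chunks split independently with probabilities that depend only on their size. First, we prove that when the mean branching factor is bounded, Hilberg's law forces a mean depth of order at least $n^\alpha$. For binary trees we obtain the sharp constant, and we attain it for every $h$, $a$ and $\alpha$. Second, given a stationary finite-alphabet source with positive entropy rate, we find the least order of mean depth at which a binary model matches its block entropy up to a bounded error. This depth is logarithmic exactly when the excess entropy is finite. For $h\ge\log 4$, both constructions attach labels to the splits, which is unavoidable. Third, we show that Aldous's beta-splitting trees obey Hilberg's law exactly when $-2<\beta<-3/2$, and we identify the exponent.

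## 1 Introduction: Splitting Models and Hilberg's Law

A text can be divided into coherent chunks, and each chunk can be divided again, down to single tokens. Zhong et al. [1, 2] modeled the resulting hierarchy by choosing each division uniformly among the compositions of the chunk size into $k$ possibly empty parts. They reported that the entropy rate of these random composition trees is close to that of real texts.

Sivan et al. [3] showed that the entropy $H(n)$ of such a tree with $n$ tokens grows linearly, and they extended this to all rules with a smooth scale-free limit. They also found that the correspondence with language fails at the next order. The subextensive part of the entropy of random composition trees is negative and logarithmic for $k\le13$, and oscillates for larger $k$. For language, the relaxed Hilberg hypothesis [4, 5] asserts a positive power law. We say that a model obeys *Hilberg's law* if
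$$
H(n)=hn+(a+o(1))\,n^{\alpha},\qquad h>0,\quad a>0,\quad 0<\alpha<1. \tag{1}
$$

We ask whether another splitting rule can produce Eq. (1), and what its trees must look like. We keep two assumptions of [3]: size is conserved, and nodes split independently with probabilities determined by their size. Such ensembles are known as Markov branching trees [6, 7]. Their entropy has been studied for several families of rules [8, 9], as have related additive functionals of split trees [10]. On the side of sequences, stationary processes with Hilberg's law are known [5], and power-law mutual information gives a lower bound on the state size of autoregressive models [11]. That bound concerns the information shared across a cut in one process, whereas trees of different sizes need not be marginals of one process. We know of no earlier bound relating the subextensive entropy of a splitting model to its depth.

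We present three results. First, a binary model that obeys Eq. (1) has mean depth at least
$$
\left(\frac{2-2^\alpha}{2^\alpha-1}\cdot\frac{a}{\kappa}-o(1)\right)n^\alpha,\qquad \kappa=\max_m\,[hm-H(m)],
$$
and we construct models that attain this bound. A version of the bound holds for arbitrary branching, and it excludes the whole scale-free class of [3]. Second, we replace the power law by any concave entropy curve with positive rate and determine the required depth up to constant factors. Third, we find Hilberg's law in a classical family, the beta-splitting trees [6], where it appears precisely for $\beta<-3/2$.

## 2 Entropy and Context Recursion Equations

A *splitting model* assigns to each size $n\ge2$ a distribution $q_n$ on a finite set of outcomes. Each outcome specifies a composition $(M_1,\dots,M_d)$ of $n$ into $d\ge1$ positive parts, and $d\ge2$ has positive probability. Several outcomes may specify the same composition, in which case we call the splits *labeled*. Every node of size at least 2 draws its outcome independently, nodes of size 1 are tokens, and the tree is the record of all outcomes. A model is *binary* if $d=2$ always.

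All three variants in [3] have this form. Empty chunks are omitted from the composition, and their positions are kept as a label or discarded, according to the variant. A resplitting event has $d=1$. A chunk that meets the stopping condition is treated as a node whose children are its $n$ tokens. These conventions do not change the entropy. Since the stopping probability is at most $k/(n+1)$, all three variants have $\mathbb E d\le 2k$.

Let $S(n)$ be the entropy of $q_n$, in nats. The chain rule gives
$$
H(n)=S(n)+\mathbb E\sum_{i=1}^d H(M_i),\qquad H(1)=0. \tag{2}
$$
By size conservation, the subextensive part $r(n)=H(n)-hn$ satisfies the same recursion, with $r(1)=-h$.

To describe the shape of the tree, we pick a token uniformly at random. Let $D_n$ be its depth and $X_t$ the size of its ancestor at level $t$, so that $X_0=n$. We set $X_t=1$ for $D_n\le t\le\infty$. Then $X_t$ is a Markov chain: from size $m$ it draws a split from $q_m$ and moves to $M_i$ with probability $M_i/m$.

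The siblings of the token and of its ancestors partition the rest of the text. We call these chunks the *context* of the token. Writing $\ell(m)=\mathbb E(d-1)$ for a split of size $m$, the expected number of context chunks in the first $t$ levels is
$$
L_t(n)=\mathbb E\sum_{s<\min(t,D_n)}\ell(X_s),\qquad L(n)=L_\infty(n). \tag{3}
$$
For a binary model, $L(n)$ is simply the mean depth $\mathbb E D_n$.

We define the *drift* of a function $\Psi$ at size $m\ge2$ by
$$
\nabla\Psi(m)=\Psi(m)-\mathbb E\sum_{i=1}^d\frac{M_i}{m}\Psi(M_i). \tag{4}
$$
The recursion for the context size is then $\nabla L=\ell$. We bound its solution using two comparison rules, proved in Appendix A. For $\lambda\ge0$ and $N\ge2$,
$$
\nabla\Psi(m)\le\lambda\,\ell(m)\ \text{ for all } m\ge N\quad\Longrightarrow\quad \lambda L_t(n)\ge\Psi(n)-\mathbb E\Psi(X_t)-C, \tag{5}
$$
$$
\nabla\Psi(m)\ge\lambda\,\ell(m)\ \text{ for all } m\ge N\quad\Longrightarrow\quad \lambda L(n)\le\Psi(n)+C. \tag{6}
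$$
Here $C$ does not depend on $n$ or $t$, and $C=0$ in Eq. (5) when $N=2$.

For example, the drift of $\log m$ is at most $\mathbb E\log d\le\ell(m)\log2$. Hence every model has $L(n)\ge\log_2 n$.

## 3 Hilberg's Law Requires Large Contexts

In this section, we consider an arbitrary splitting model that obeys Eq. (1). We define
$$
\kappa=\max_{m\ge1}\,[hm-H(m)],\qquad c_\alpha=\frac{2-2^\alpha}{2^\alpha-1}. \tag{7}
$$
The *entropy deficit* $\kappa$ is finite and attained because $r(m)\to\infty$, and $\kappa\ge h>0$. We will prove that, uniformly in $t\in\{0,1,\dots,\infty\}$,
$$
L_t(n)\ \ge\ \frac{c_\alpha a}{\kappa}\left(n^\alpha-\mathbb E X_t^\alpha\right)-o(n^\alpha). \tag{8}
$$
In particular, $L(n)\ge(c_\alpha a/\kappa-o(1))\,n^\alpha$.

The idea is as follows. A split into large parts raises the sum of the subextensive terms, because $m^\alpha$ is concave. According to Eq. (2), this sum cannot rise on average. The gain must therefore be offset by small chunks, each of which offsets at most $\kappa$.

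To obtain the constant, we use a deterministic inequality, proved in Appendix B. Let $b=1+c_\alpha$. For every $N\ge1$ and every composition $(m_1,\dots,m_d)$ of $n$,
$$
b\left(n^\alpha-\sum_i\frac{m_i}{n}\,m_i^\alpha\right)\le\sum_{i:\,m_i>N}\left(1-\frac{m_i}{n}\right)m_i^\alpha+4bN\,n^{\alpha-1}(d-1). \tag{9}
$$

Fix $0<\varepsilon<a$, and choose $N$ such that $r(m)\ge(a-\varepsilon)m^\alpha$ for $m>N$. For smaller sizes we use $r(m)\ge-\kappa$. The weights $1-M_i/n$ are non-negative and sum to $d-1$, so Eqs. (2) and (9) give, for all large $n$,
$$
\begin{aligned}
\nabla r(n)&=S(n)+\mathbb E\sum_i\left(1-\frac{M_i}{n}\right)r(M_i)\\
&\ge(a-\varepsilon)\,\mathbb E\sum_{i:\,M_i>N}\left(1-\frac{M_i}{n}\right)M_i^\alpha-\kappa\,\ell(n)\\
&\ge(a-\varepsilon)\,b\,\nabla n^\alpha-(\kappa+\varepsilon)\,\ell(n).
\end{aligned} \tag{10}
$$
We can thus apply Eq. (5) with $\Psi(m)=(a-\varepsilon)b\,m^\alpha-r(m)$ and $\lambda=\kappa+\varepsilon$. Since $\max_{m\le n}|r(m)-am^\alpha|=o(n^\alpha)$, we get
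$$
(\kappa+\varepsilon)L_t(n)\ge(c_\alpha a-\varepsilon b)\left(n^\alpha-\mathbb E X_t^\alpha\right)-o(n^\alpha),
$$
uniformly in $t$. The difference $n^\alpha-\mathbb EX_t^\alpha$ lies between $0$ and $n^\alpha$, so letting $\varepsilon\to0$ proves Eq. (8).

Suppose now that the mean branching factor is bounded, with $\mathbb Ed\le \bar k$ at every size. Then $L_t(n)\le(\bar k-1)\,\mathbb E\min(t,D_n)$, and Eq. (8) yields
$$
\mathbb E D_n\ge\left(\frac{c_\alpha a}{(\bar k-1)\kappa}-o(1)\right)n^\alpha, \tag{11}
$$
$$
1-\mathbb E\left[\left(\frac{X_t}{n}\right)^{\alpha}\right]\le\frac{(\bar k-1)\kappa}{c_\alpha a}\cdot\frac{t}{n^\alpha}+o(1). \tag{12}
$$
The left side of Eq. (12) is at least $(1-n^{-\alpha})\,\mathbb P(D_n\le t)$. The large mean depth is therefore not due to rare trees or rare tokens. In fact, $X_t/n\to1$ in probability whenever $t=o(n^\alpha)$, so after that many levels one chunk still contains almost the whole text.

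The scale-free $k$-ary models of [3] violate Eq. (12) already at $t=1$. Their shape function is positive on some interval inside $(0,1)$, so $X_1/n$ falls in that interval with probability bounded away from zero. No choice of shape function, and no modification of the rule at finitely many sizes, can give Hilberg's law.

## 4 The Lower Bound Is Attained

Our constructions use only two splits at large sizes. Fix an integer $m_*\ge1$. A node of size $n\ge2m_*+2$ is *halved* into $(\lfloor n/2\rfloor,\lceil n/2\rceil)$ with probability $p_n$. Otherwise it is *peeled* into $(m_*,n-m_*)$. It is well known that rare macroscopic splits produce polynomial depth [7]. Here we choose their probability so as to prescribe the entropy.

Given a target sequence $H$, we define
$$
\Delta_n=H(n)-H(m_*)-H(n-m_*),\qquad J_n=H(\lfloor n/2\rfloor)+H(\lceil n/2\rceil)-H(n). \tag{13}
$$
Suppose the target is met at all smaller sizes. By Eq. (2), it is met at size $n$ exactly when
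$$
\eta(p_n)+p_nJ_n=(1-p_n)\Delta_n, \tag{14}
$$
where $\eta$ is the binary entropy function. If $\Delta_n\ge0$ and $J_n\ge0$, a solution $p_n\in[0,1]$ exists by the intermediate value theorem.

We call $G$ an *entropy curve* if it is a non-decreasing concave sequence with $G(0)=0$ and $h=\lim G(n)/n>0$. Examples are $hn+an^\alpha$ and the block entropy of any stationary finite-alphabet process with positive entropy rate. We first show that for every entropy curve, some binary model has $H(n)=G(n)$ for all large $n$.

Assume that $h<\log4$. Let $K_n$ be the number of ordered binary trees with $n$ leaves, so that $\log K_n=n\log4-\frac32\log n+O(1)$. Choose $N\ge3$ such that $\log K_m\ge G(m)$ for all $m\ge N/2$. For $n\le N$, we split into $(m,n-m)$ with probability $K_mK_{n-m}/K_n$. This gives uniform trees, with $H(n)=\log K_n$.

For $n>N$, we take $m_*=1$ and the target $H(n)=\max(G(n),\log K_N)$. Then $\Delta_n\ge0$, and $H(m)\ge G(m)$ for all $m\ge N/2$. If $H(n)=\log K_N$, then $\Delta_n=0$ and we take $p_n=0$. Otherwise $H(n)=G(n)$, and $J_n\ge0$ because $G$ is subadditive. Thus Eq. (14) can be solved at every size, and no labels are needed.

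If $h\ge\log4$, an unlabeled binary model cannot work, because it has $H(n)\le\log K_n$. In this case we choose $h_0>0$ with $0<h-h_0<\log4$. We apply the construction to the entropy curve that equals $G(n)-h_0(n-1)$ for $n\ge1$, and attach an independent label of entropy $h_0$ to each of the $n-1$ splits.

We next minimize the depth. Take any model that obeys Eq. (1) and also satisfies $H(n)-H(n-1)\to h$, as does the model just constructed for $G(n)=hn+an^\alpha$. We show that there is a model with exactly the same entropy $H(n)$ at every size, for which
$$
L(n)=\left(\frac{c_\alpha a}{\kappa}+o(1)\right)n^\alpha. \tag{15}
$$
The new model is binary if the original one is.

Let $m_*$ be a size with $r(m_*)=-\kappa$. Then
$$
\Delta_n\to\kappa,\qquad J_n=\left(a(2^{1-\alpha}-1)+o(1)\right)n^\alpha .
$$
Both are positive for large $n$. We use the rule of Eq. (14) at these sizes and keep the original rule at the smaller ones. By induction, the entropy is unchanged.

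Eq. (14) gives $p_n\le\Delta_n/J_n\to0$. Hence $\eta(p_n)\to0$ and $p_nJ_n\to\kappa$. A peeling step lowers $X^\alpha$ by $O(n^{\alpha-1})$ on average, while a halving step lowers it by $(1-2^{-\alpha}+o(1))n^\alpha$. Therefore
$$
\nabla n^\alpha\ \longrightarrow\ \frac{\kappa\,(1-2^{-\alpha})}{a\,(2^{1-\alpha}-1)}=\frac{\kappa}{c_\alpha a}.
$$
Since $\ell(n)=1$ for large $n$, Eq. (6) applies to $\Psi(m)=m^\alpha$ with any $0<\lambda<\kappa/(c_\alpha a)$. This proves the upper bound in Eq. (15), and Eq. (8) gives the lower bound. For Hilberg's original exponent $\alpha=1/2$, the optimal mean depth of a binary model is thus asymptotic to $(a/\kappa)\sqrt{2n}$.

The bound on the mean branching factor cannot be dropped from Eq. (11). In the last construction, replace peeling by the stopping outcome $(1,\dots,1)$, so that Eq. (14) has $\Delta_n=H(n)$. The entropy is again unchanged, and the mean depth is at most $\log_2n+O(1)$. Eq. (8) still applies, and is now satisfied through large unsplit chunks.

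## 5 General Entropy Curves

We now ask how closely a splitting model can follow an arbitrary entropy curve $G$. Let $\mu_j=2G(j)-G(j-1)-G(j+1)\ge0$. For a stationary process, $\mu_j$ is the mutual information between two tokens at distance $j$, given the tokens between them. Summing twice gives the standard representation [12]
$$
G(n)=hn+\sum_{j\ge1}\mu_j\min(n,j), \tag{16}
$$
so the excess entropy is $E=\lim[G(n)-hn]=\sum_j j\mu_j$.

The quantity that governs the depth is
$$
F(n)=\sum_{j<n}j\mu_j\log\frac nj=\int_0^n\frac{G(x)}{x}\,dx-G(n), \tag{17}
$$
where $G$ is interpolated linearly. The second form follows by integrating Eq. (16) term by term.

In Appendix C we prove two bounds. The first involves no asymptotics: for every splitting model, every entropy curve and every $n$,
$$
\max_{1\le m\le n}|H(m)-G(m)|\ \ge\ \frac{F(n)}{L(n)+2}. \tag{18}
$$
The second concerns the binary model of Section 4 that has $H(n)=G(n)$ for all large $n$. It satisfies
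$$
L(n)=O\big(\log n+F(n)\big). \tag{19}
$$
Together with $L(n)\ge\log_2n$, these bounds show that the least order of $L(n)$ among models with $H=G+O(1)$ is $\log n+F(n)$. The implied constants may depend on $G$ and on the bound for $|H-G|$.

By monotone convergence, $F(n)/\log n\to E$. A model with $L(n)=O(\log n)$ can therefore match $G$ up to a bounded error if and only if the excess entropy is finite. If $G(n)-hn\sim a\log n$, the least order is already $\log^2n$. If $G$ obeys Hilberg's law, then $F(n)\sim a(1/\alpha-1)n^\alpha$. Every model with $L(n)=O(\log n)$ then misses $G$ by at least a constant times $n^\alpha/\log n$ at some size up to $n$.

## 6 Hilberg's Law in Beta-Splitting Trees

The models of Section 4 are tuned to a target. We now show that Hilberg's law also arises without tuning. In Aldous's beta-splitting model [6], with $\beta>-2$, a node splits into the ordered pair $(m,n-m)$ with probability
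$$
q_n(m)\ \propto\ \frac{\Gamma(m+\beta+1)}{m!}\,\frac{\Gamma(n-m+\beta+1)}{(n-m)!},\qquad 1\le m\le n-1. \tag{20}
$$
The case $\beta=0$ is the binary resplitting model of [3] with its trivial splits removed. The case $\beta=-3/2$ is the uniform distribution on ordered binary trees.

The mean depth has order $\log n$ for $\beta>-1$ and order $\log^2n$ for $\beta=-1$ [6]. Eq. (11) therefore excludes Hilberg's law for $\beta\ge-1$.

For $-2<\beta<-1$, we write $\gamma=-\beta-1\in(0,1)$ and consider the characteristic equation
$$
\phi(x)=0,\qquad \phi(x)=R(x)-R(1),\qquad R(x)=\frac{\Gamma(x-\gamma)}{\Gamma(x-2\gamma)}. \tag{21}
$$
Its roots $1=\rho_0>\rho_1>\rho_2>\cdots$ are all real, and $R'(\rho_i)>0$. The roots from $\rho_2$ on are negative, while $\rho_1$ is positive exactly when $\beta<-3/2$. In Appendix D we prove these facts and show that
$$
H(n)=\begin{cases}hn+\beta\log n+O(1), & -\tfrac32\le\beta<-1,\\[2pt] hn+a\,n^{\alpha}+\beta\log n+O(1), & -2<\beta<-\tfrac32.\end{cases} \tag{22}
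$$
Here $h>0$ and $a>0$ depend on $\beta$, and $\alpha=\rho_1$ is the unique root of Eq. (21) in $(0,-2\beta-3)$. Thus beta-splitting trees obey Hilberg's law if and only if $-2<\beta<-3/2$. Numerically, $\alpha\approx0.215$ at $\beta=-7/4$.

The main step is an exact expression for the entropy as a sum over the roots:
$$
H(n)=n\log\frac2\gamma+\log\frac{w_n}{2}+\sum_{i\ge0}\frac{1}{R'(\rho_i)}\,\frac{n!}{\Gamma(n+1-\rho_i)}\sum_{m=2}^n\tau_m\frac{\Gamma(m-\rho_i)}{m!}, \tag{23}
$$
where
$$
w_n=\frac{\gamma\,\Gamma(n-\gamma)}{\Gamma(1-\gamma)\,n!},\qquad \tau_m=\phi(m)\log\frac{\phi(m)}{R(m)}.
$$
The negative roots contribute $O(1)$ in total, and the positive roots give
$$
h=\log\frac2\gamma+\frac1{R'(1)}\sum_{m\ge2}\frac{\tau_m}{m(m-1)},\qquad a=\frac1{R'(\alpha)}\sum_{m\ge2}\tau_m\frac{\Gamma(m-\alpha)}{m!}. \tag{24}
$$
Both $\rho_1$ and every $\tau_m$ have the sign of $-R(1)$. Consequently, whenever the second root gives a growing term, its amplitude is positive.

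For random composition trees, the characteristic function is monotone over the range of growing exponents. Additional growing roots must then be complex, which causes the oscillations found in [3]. Here $R$ has a pole at $\gamma$, between $\alpha$ and $1$, which makes room for a second real root.

## 7 Discussion

The mismatch with Hilberg's law observed in [3] is not a consequence of independent splitting alone. Independent splitting can reproduce any concave entropy curve with positive rate at all large sizes, and a classical family exhibits the power law over an open range of its parameter. The obstruction lies in the shape of the trees. With bounded mean branching, the power law requires depth of order $n^\alpha$, and one chunk must contain almost the whole text throughout the first $o(n^\alpha)$ levels.

This bears on the empirical findings of [2], where the normalized chunk sizes at fixed levels follow non-degenerate scaling functions. If that behavior persists for long texts, Eq. (12) shows that no splitting model with bounded mean branching can have both these chunk sizes and a tree entropy that obeys Hilberg's law. Eq. (18) gives a related constraint that applies at finite text lengths.

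Our lower bounds concern the entropy of the tree, and they assume that subtrees are independent and determined in distribution by their sizes. They do not cover models in which different chunks share content. A shallow hierarchy with bounded branching whose entropy obeys Hilberg's law must give up one of these two assumptions.

# Appendices

## A The Comparison Rules

Let $\sigma$ be the first level at which $X_\sigma<N$. The chain lives on $\{1,\dots,n\}$, and from each state $m\ge2$ it moves down with positive probability. Hence $\sigma\le D_n$ has finite mean, and optional stopping gives
$$
\Psi(n)-\mathbb E\,\Psi(X_{\min(t,\sigma)})=\mathbb E\sum_{s<\min(t,\sigma)}\nabla\Psi(X_s). \tag{25}
$$
Only sizes up to $n$ enter this identity.

Under the hypothesis of Eq. (5), the right side is at most $\lambda L_t(n)$. The sizes $X_{\min(t,\sigma)}$ and $X_t$ are either equal or both smaller than $N$. This proves Eq. (5) with $C=\max_{m,m'<N}|\Psi(m)-\Psi(m')|$, which vanishes for $N=2$.

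For Eq. (6), we take $t=\infty$ and use
$$
L(n)=\mathbb E\sum_{s<\sigma}\ell(X_s)+\mathbb E L(X_\sigma).
$$
This gives the claim with $C=\max_{m<N}[\lambda L(m)-\Psi(m)]$.

## B The Splitting Inequality

Recall that $b=1+c_\alpha=1/(2^\alpha-1)$. We first show that positive reals $x_1,\dots,x_d$ with sum $x$ satisfy
$$
\sum_i(x-x_i)\,x_i^\alpha\ \ge\ b\left(x^{1+\alpha}-\sum_i x_i^{1+\alpha}\right). \tag{26}
$$
For $d=1$ both sides vanish. For $d=2$, this is a power-function analogue of the entropy bound $\eta(p)\ge4p(1-p)\log2$ [13].

### B.1 Two Parts

By homogeneity, we may take $x_{1,2}=(1\pm y)/2$ with $0\le y<1$. The left side minus the right side of Eq. (26) is
$$
f(y)=x_1^\alpha+x_2^\alpha+c_\alpha\left(x_1^{1+\alpha}+x_2^{1+\alpha}\right)-b .
$$
Direct substitution gives $f(0)=f(1)=0$. The binomial series converges absolutely on $[0,1]$ and gives $f(y)=\sum_{j\ge1}f_jy^{2j}$, where
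$$
f_j=2^{1-\alpha}\left|\binom{\alpha}{2j}\right|\left[\frac{c_\alpha(1+\alpha)}{2(2j-1-\alpha)}-1\right].
$$
The bracket decreases with $j$ and is eventually negative. So there is a $j_0$ with $f_j\ge0$ for $j\le j_0$ and $f_j\le0$ for $j>j_0$. It follows that
$$
f(y)\ge y^{2j_0}\sum_jf_j=y^{2j_0}f(1)=0 .
$$

### B.2 Any Number of Parts

Merge $x_1$ and $x_2$ into one part $z=x_1+x_2$. The left side minus the right side of Eq. (26) decreases by
$$
(x-z)\left(x_1^\alpha+x_2^\alpha-z^\alpha\right)+\left[x_2x_1^\alpha+x_1x_2^\alpha-b\left(z^{1+\alpha}-x_1^{1+\alpha}-x_2^{1+\alpha}\right)\right].
$$
The first term is non-negative by subadditivity, and the second by the case of two parts. Eq. (26) follows by induction on $d$.

### B.3 Removing the Small Parts

Eq. (9) is trivial for $d=1$. For $d\ge2$, let $x$ be the total size of the parts larger than $N$, possibly zero. Then $n-x\le Nd\le2N(d-1)$, and so
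$$
n^{1+\alpha}-x^{1+\alpha}\le 2n^\alpha(n-x)\le4Nn^\alpha(d-1).
$$
Applying Eq. (26) to the large parts and using $x\le n$, we get
$$
b\left(n^{1+\alpha}-\sum_im_i^{1+\alpha}\right)\le\sum_{i:\,m_i>N}(n-m_i)\,m_i^\alpha+4bNn^\alpha(d-1).
$$
Division by $n$ gives Eq. (9).

## C Bounds for General Entropy Curves

Let $\psi_j(x)=j\log(\max(x,j)/j)$. Then $F=\sum_j\mu_j\psi_j$, which also defines $F$ at non-integer arguments.

### C.1 The Lower Bound

We claim that every composition of $n$ satisfies
$$
\psi_j(n)-\sum_i\frac{m_i}{n}\psi_j(m_i)\ \le\ \sum_i\min(m_i,j)-\min(n,j). \tag{27}
$$
For $n\le j$ both sides vanish. For $n>j$, put $y_i=\max(m_i,j)$, so that the left side is $\sum_i(jm_i/n)\log(n/y_i)$. If all parts are smaller than $j$, the claim reads $j\log(n/j)\le n-j$, which holds.

Otherwise, say $m_1\ge j$. The first term of the sum is then at most $j(n-m_1)/n=\sum_{i\ge2}jm_i/n$. The left side is therefore at most
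$$
\sum_{i\ge2}\frac{jm_i}{n}\left(1+\log\frac n{y_i}\right)\le\sum_{i\ge2}\frac{jm_i}{y_i}=\sum_{i\ge2}\min(m_i,j),
$$
which is the right side of Eq. (27).

Now let $\delta=H-G$ and $B=\max_{1\le m\le n}|\delta(m)|$. We multiply Eq. (27) by $\mu_j$, sum over $j$, and use Eqs. (16) and (2). For $2\le m\le n$ this gives
$$
\nabla F(m)\le\mathbb E\sum_iG(M_i)-G(m)\le\delta(m)-\mathbb E\sum_i\delta(M_i)\le\nabla\delta(m)+B\,\ell(m).
$$
Eq. (5), with $\Psi=F-\delta$, $N=2$ and $t=\infty$, yields
$$
BL(n)\ge F(n)-\delta(n)+\delta(1)\ge F(n)-2B,
$$
which is Eq. (18).

### C.2 The Upper Bound

It suffices to treat $h<\log4$, since the reduction in Section 4 only adds $h_0\log n$ to $F$. Take $n$ so large that $H=G$ at all sizes from $\lfloor n/2\rfloor$ on. Then $\Delta_n=G(n)-G(n-1)\ge h$.

Choose $0<p_*\le1/2$ with $\eta(p_*)\le h/4$. If $p_n\le p_*$, Eq. (14) gives $p_nJ_n\ge h/4$. In all cases, therefore,
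$$
p_n(1+J_n)\ge\min(p_*,h/4).
$$

By Eq. (16), the coefficient of $\mu_j$ in $J_n$ is zero for $j\ge n$. For $j<n$, it is at most
$$
\min(n-j,j)\le3j\min\left(\log\frac nj,\ \log\frac32\right)=3\left[\psi_j(n)-\psi_j(2n/3)\right].
$$
Since also $1\le3\log(3/2)$, the increasing function $W(x)=\log x+F(x)$ satisfies
$$
W(n)-W(2n/3)\ge\frac{1+J_n}{3}.
$$
Both halves of $n$ are at most $2n/3$, and peeling contributes a non-negative drift. Hence $\nabla W(n)\ge\frac13\min(p_*,h/4)$ for all large $n$, and Eq. (6) gives Eq. (19).

## D Beta-Splitting Solution

The tools in this appendix have known counterparts. The token chain is the decrement chain of a regenerative composition [14]. Its visit probabilities and their expansion over characteristic roots are given for $\beta=-1$ in [15], and the corresponding meromorphic theory for other $\beta$ is developed in [16]. The product form of the tree probability is the Gibbs property of [17]. We derive the versions that we need, and then combine them to obtain the entropy and the sign of its correction. Throughout, $0<\gamma<1$.

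### D.1 The Characteristic Equation

Gauss's product formula gives
$$
R(x)=\lim_{K\to\infty}K^\gamma\prod_{i=0}^K\frac{x-(2\gamma-i)}{x-(\gamma-i)}.
$$
For $\operatorname{Im}x>0$, the argument of the $i$-th factor is the angle under which the interval $[\gamma-i,2\gamma-i]$ is seen from $x$. These intervals are disjoint and lie in a half-line, so the angles sum to a number in $(0,\pi)$. Hence $R$ maps the upper half-plane into itself, and by symmetry the lower half-plane into itself. It follows that all roots of $\phi$ are real, and that $R'>0$ on the real axis away from the poles.

The poles are the points $\gamma-i$ with $i\ge0$, and between consecutive poles $R$ increases from $-\infty$ to $+\infty$. The roots are therefore $\rho_0=1$ and one root $\rho_i\in(\gamma-i,\gamma-i+1)$ for each $i\ge1$. In particular, $\rho_i<\gamma-1<0$ for $i\ge2$.

The interval containing $\rho_1$ also contains $0$. The functional equation of $\Gamma$ gives $R(0)=2R(1)$, so $\phi(0)=R(1)$. Thus $\rho_1$ has the sign of
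$$
-R(1)=-\frac{\Gamma(1-\gamma)}{\Gamma(1-2\gamma)},
$$
which is the sign of $\gamma-1/2$. For $\gamma>1/2$, we also have $\phi(2\gamma-1)=-R(1)>0$, so $0<\rho_1<2\gamma-1=-2\beta-3$.

We use the following consequence of Chebotarev's theorem [18]. Let $f$ be meromorphic, real on the real axis, and map the upper half-plane into itself. Then $f'(x)=c+\sum_iu_i/(x-\rho_i)^2$, where $c\ge0$ and the $\rho_i$ are the poles of $f$, with residues $-u_i<0$.

We apply this to $f=-1/\phi$ and integrate from $x>1$ to infinity. Since $\phi(x)\to\infty$, we must have $c=0$, and we obtain
$$
\frac1{\phi(x)}=\sum_{i\ge0}\frac{u_i}{x-\rho_i},\qquad u_i=\frac1{R'(\rho_i)}>0,\qquad x>1. \tag{28}
$$
Taking $x=2$ shows that $\sum_{i\ge2}u_i/|\rho_i|<\infty$.

### D.2 The Expected Number of Nodes of Each Size

The splitting rule is $q_n(m)=w_mw_{n-m}/Z_n$, and $\sum_{m\ge1}w_mz^m=1-(1-z)^\gamma$. Squaring this series gives, for $n\ge2$,
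$$
Z_n=2w_n\left(1-\prod_{j=1}^{n-1}\frac{j-2\gamma}{j-\gamma}\right)=2w_n\,\frac{\phi(n)}{R(n)}. \tag{29}
$$
Both $R(n)$ and $\phi(n)$ are positive for $n\ge2$.

The token chain moves from $n$ to $m<n$ with probability $P(n,m)=2m\,q_n(m)/n$. By Eq. (29) and the Beta integral,
$$
\phi(n)P(n,m)=\binom{n-1}{m-1}\int_0^1z^{m-1}(1-z)^{n-m}\,\Lambda(dz),\qquad \Lambda(dz)=\frac{\gamma\,z^{-\gamma}(1-z)^{-1-\gamma}}{\Gamma(1-\gamma)}\,dz. \tag{30}
$$
Summing over $m<n$ gives $\phi(n)=\int_0^1(1-z^{n-1})\,\Lambda(dz)$.

Let $e_j(n)=\binom{n-1}{j-1}$ for $j\ge2$. If $m-1$ is binomial with parameters $n-1$ and $z$, the mean of $e_j(m)$ is $z^{j-1}e_j(n)$. Eq. (30) therefore gives
$$
\phi(n)\,\nabla e_j(n)=e_j(n)\int_0^1(1-z^{j-1})\,\Lambda(dz)=\phi(j)\,e_j(n).
$$

Let $\pi_m(n)$ be the probability that the chain started at $n$ visits $m\ge2$. It is the unique solution of $\nabla\pi_m(n)=\mathbb I_{n=m}$ with $\pi_m(1)=0$. Binomial inversion gives $\mathbb I_{n=m}=\sum_{j\ge m}(-1)^{j-m}\binom{j-1}{m-1}e_j(n)$. Hence, for $n\ge m$,
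$$
\pi_m(n)=\phi(m)\sum_{j\ge m}(-1)^{j-m}\binom{j-1}{m-1}\frac{e_j(n)}{\phi(j)}=\phi(m)\binom{n-1}{m-1}\sum_{l=0}^{n-m}\binom{n-m}{l}\frac{(-1)^l}{\phi(m+l)}.
$$
We insert Eq. (28) and use
$$
\sum_{l=0}^{n-m}\binom{n-m}{l}\frac{(-1)^l}{m+l-\rho}=\frac{(n-m)!\,\Gamma(m-\rho)}{\Gamma(n+1-\rho)}.
$$
Nodes of size $m$ cover disjoint sets of tokens, so their expected number, counting the root, is $A(n,m)=n\pi_m(n)/m$. Thus, for $2\le m\le n$,
$$
A(n,m)=\phi(m)\sum_{i\ge0}u_i\,\frac{\Gamma(m-\rho_i)}{m!}\,\frac{n!}{\Gamma(n+1-\rho_i)}. \tag{31}
$$

### D.3 The Information Content

The probability of a tree is the product of the splitting probabilities at its $n-1$ internal nodes. Every node $v$ other than the root contributes a factor $w_{|v|}$ to the numerator, where $|v|$ is its size and $w_1=\gamma$. By Eq. (29), these factors cancel at the internal nodes other than the root, which leaves
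$$
-\log\mathbb P(T)=n\log\frac2\gamma+\log\frac{w_n}2+\sum_{v\text{ internal}}\log\frac{\phi(|v|)}{R(|v|)}. \tag{32}
$$
Taking the expectation and using Eq. (31) gives Eq. (23).

### D.4 Asymptotics

We have $\log w_n=\beta\log n+O(1)$ and
$$
\tau_m=\big(R(m)-R(1)\big)\log\left(1-\frac{R(1)}{R(m)}\right).
$$
Each $\tau_m$ has the sign of $-R(1)$, and $\tau_m\to-R(1)$ because $R(m)\to\infty$. Hence $\tau=\sup_m|\tau_m|$ is finite. For $\gamma=1/2$, all $\tau_m$ vanish and Eq. (22) follows. For $\gamma\ne1/2$, no root is zero.

For a nonzero root $\rho$, let $g_\rho(n)=\Gamma(n+1-\rho)/n!$. Then
$$
g_\rho(m-1)-g_\rho(m)=\rho\,\frac{\Gamma(m-\rho)}{m!},
$$
so the following sums telescope:
$$
\sum_{m=2}^n\frac{\Gamma(m-\rho)}{m!}\le\frac{g_\rho(n)}{|\rho|}\quad(\rho<0),\qquad\qquad \sum_{m>n}\frac{\Gamma(m-\rho)}{m!}=\frac{g_\rho(n)}{\rho}\quad(0<\rho\le1).
$$
By the first relation, a negative root contributes at most $\tau u_i/|\rho_i|$ in absolute value to Eq. (23). These bounds are summable by Section D.1. By the second relation, a positive root contributes
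$$
\frac{u_i}{g_{\rho_i}(n)}\sum_{m\ge2}\tau_m\frac{\Gamma(m-\rho_i)}{m!}+O(1),
$$
where the series converges absolutely. Finally, $1/g_1(n)=n$ and $1/g_\alpha(n)=n^\alpha+O(n^{\alpha-1})$. This proves Eqs. (22) and (24). For $\gamma>1/2$, we have $a>0$ because $u_1$ and all $\tau_m$ are positive.

It remains to check that $h>0$. The ratio $w_{m+1}/w_m=(m-\gamma)/(m+1)$ is increasing, so $q_n$ is largest at its two endpoints. For $n\ge3$ these are distinct and equally likely, so every split has probability at most $1/2$ and $S(n)\ge\log2$. At most $n/2$ of the $n-1$ internal nodes have size 2. Hence $H(n)\ge(n/2-1)\log2$, and $h\ge\frac12\log2$.
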